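# PSOR: Acceleration of Gauss-Seidel Splitting by Over-Relaxation Alone for Nonsmooth Convex Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when over-relaxation, with no momentum and no auxiliary sequence, accelerates Gauss-Seidel splitting for a convex quadratic plus block-separable nonsmooth convex terms. First, we prove that the classical field-of-values bound for linear successive over-relaxation (SOR) holds globally for proximal SOR (PSOR), whatever the nonsmooth terms are. On the matrix classes of Young and Kahan, $k$ sweeps with Young's parameter $\omega_b$ multiply the objective gap by at most $18(\omega_b-1)^k$, and no prescribed schedule improves the base. Without strong convexity, an explicit schedule gives the rate $O(1/k^2)$. Second, we characterize the matrices on which these accelerated rates hold: the triangular half of the matrix must vanish, as a bilinear form, on its kernel. For every other matrix, no schedule improves the order of the unaccelerated rate. Third, we construct three-block problems on which no choice of update orders and relaxation parameters in $[0,2]$ gives square-root acceleration. We apply the characterization to overlapping group Lasso and graph-guided fused Lasso.

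## 1. Introduction

The subject of this paper is the composite problem

$$\min_{x=(x_1,\dots,x_n)\in\mathbb R^N}\;F(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle+\sum_{i=1}^n g_i(x_i),\tag{1}$$

where $A$ is symmetric positive semidefinite with positive definite diagonal blocks $A_{ii}$, each $g_i$ is proper, closed and convex, and a minimizer exists. Problem (1) includes obstacle problems, Lasso and box-constrained quadratic programs. It also arises from multi-term regularization, through duality or by giving each term its own copy of the variable.

For multi-term problems, Shen et al. (2017) proposed the GSOS algorithm, which combines a block triangular metric with over-relaxation. Both devices are meant to accelerate the method. The stated guarantee, however, is an $O(1/k)$ bound on the smallest squared residual, which shows no gain from either. This raises a basic question: can a Gauss-Seidel sweep with over-relaxation improve the *order* of convergence on a nonsmooth problem, and if so, when?

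For $g_i=0$, there are classical positive answers. Let $D$ be the block diagonal of $A$, and suppose $A\succeq\mu D$. The Gauss-Seidel method can need order $1/\mu$ sweeps. Young (1954) showed that, for consistently ordered matrices, SOR with a suitable parameter $\omega_b$ has spectral radius $\omega_b-1=1-\Theta(\sqrt\mu)$. Kahan (1958) obtained the bound $\sqrt{\omega_b-1}$ for Stieltjes matrices in any order; see also Varga (1962). These proofs are spectral. For general matrices, the known bounds are proportional to $1/\mu$ (Oswald, 1994), and slow instances for cyclic methods are known (Sun & Ye, 2021).

For nonsmooth $g_i$, the method goes back to Cryer (1971) and Mangasarian (1977). The linear theory applies only after an active set has been identified, so it does not bound the total number of sweeps. Error bounds give linear convergence with problem-dependent constants (Luo & Tseng, 1992). Explicit global bounds for cyclic descent have the unaccelerated orders $1/\mu$ and $1/k$ (Beck & Tetruashvili, 2013; Li et al., 2018). Accelerated rates are available for other algorithms, which carry additional extrapolated or averaged sequences (Beck & Teboulle, 2009; Nesterov, 2013; Chambolle & Pock, 2015; Lin et al., 2023). To our knowledge, no global analogue of the Young–Kahan theory was known for PSOR itself.

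We establish this analogue together with its converse.

- **Linear rate.** For every positive definite $A$, the field-of-values bound of the linear theory holds from every starting point and for all $g_i$, up to a factor 18 (Theorem 1). This gives the exact dimension-free worst-case rate on the classes of Young and Kahan (Corollary 1).
- **Sublinear rate.** On these classes, the schedule $\omega_k=1+k/(k+3)$ gives $O(1/k^2)$ without strong convexity (Theorem 2).
- **Characterization.** A linear condition on $\ker A$ is necessary and sufficient for acceleration (Theorem 3). Among conditions on the sparsity pattern alone, Young's is the weakest possible (Corollary 2).
- **Arbitrary orders.** With three blocks, changing the update order cannot in general restore acceleration, even with full knowledge of the instance (Theorem 4).

The closest framework is the matrix splitting method (Luo & Tseng, 1992; Yuan et al., 2016), to which Shen et al. also relate their algorithm. PSOR belongs to this framework. It relaxes inside each proximal step, whereas GSOS relaxes after the sweep, and we do not use the analysis of GSOS. For two blocks, SOR is equivalent to a two-step iteration (Golub & Varga, 1961). That equivalence does not cover general orders. Nor does a linear rate automatically survive nonlinear terms, as the heavy-ball method shows (Goujaud et al., 2023). Our upper bounds instead turn a factorization theorem of Ando (1973) into a Lyapunov function.

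Section 2 collects the matrix tools. Section 3 states the algorithm and the main results. Section 4 treats multi-term regularizers, and Section 5 concludes.

## 2. Preliminaries and Notations

Write $A=D+L+L^T$, with $L$ strictly block lower triangular, and set

$$H=\tfrac12D+L,\qquad\text{so that}\qquad H+H^T=A.$$

Let $g(x)=\sum_i g_i(x_i)$, $\|x\|_D^2=\langle x,Dx\rangle$ and $\|x\|_A^2=\langle x,Ax\rangle$. The closed complex disc with center $c$ and radius $r$ is $\mathbb D(c,r)$.

**Definition 1.** *The field of values of the splitting is*

$$W=\{z^*Hz:\ z\in\mathbb C^N,\ z^*Dz=1\}.$$

*For $\omega\in(0,2)$, put*

$$\varepsilon=\frac1\omega-\frac12,\qquad \rho(\omega)=\max_{h\in W}\left|\frac{\varepsilon-h}{\varepsilon+h}\right|.$$

Every eigenvalue of the linear SOR iteration has the form $(\varepsilon-\bar h)/(\varepsilon+h)$ with $h\in W$. Thus $\rho(\omega)$ is the classical Rayleigh-quotient bound on its spectral radius; see Eiermann (1993) for such arguments. If $A\succ0$, then $\rho(\omega)<1$.

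For $\varepsilon>0$ and $\rho\in(0,1)$, expanding squares gives

$$|\varepsilon-h|\le\rho|\varepsilon+h|\iff h\in\mathbb D(c,r),\qquad c=\varepsilon\frac{1+\rho^2}{1-\rho^2},\quad r=\frac{2\varepsilon\rho}{1-\rho^2}.\tag{2}$$

Conversely, a disc with $c>r>0$ corresponds to $\varepsilon=\sqrt{c^2-r^2}$ and $\rho=r/(c+\varepsilon)$. In this correspondence, $\rho^2=(c-\varepsilon)/(c+\varepsilon)$.

**Definition 2.** *The matrix $A$, with its block order, is $\gamma$-balanced if $W\subseteq\mathbb D(\gamma,\gamma)$. It is balanced if this holds for some $\gamma>0$.*

**Proposition 1.** *The matrix $A$ is balanced if and only if*

$$\langle z',Hz\rangle=0\qquad\text{for all }z,z'\in\ker A.\tag{3}$$

Following Young, call $A$ *consistently ordered* if there are integers $\tau_i$ with $\tau_i=\tau_j+1$ whenever $i>j$ and $A_{ij}\ne0$.

**Proposition 2.** *Let $A\succeq\mu D$ with $0\le\mu<1$. Suppose that one of the following holds:*

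*(a) $A$ is consistently ordered;*

*(b) the blocks are scalar and $A_{ij}\le0$ for $i\ne j$;*

*(c) $A-\mu D$ is a sum of positive semidefinite matrices, each supported on at most two blocks.*

*Then $W\subseteq\mathbb D(\frac12,\frac{1-\mu}2)$. In particular, $A$ is $\frac12$-balanced.*

Conditions (b) and (c) do not depend on the order of the blocks. The next lemma is the form of Ando's theorem that we need.

**Lemma 1.** *If $W\subseteq\mathbb D(c,r)$ with $c,r>0$, there are real matrices $P,Q$ of equal size such that*

$$P^TP+Q^TQ=2rD,\qquad Q^TP=cD-H.\tag{4}$$

## 3. PSOR Algorithm

We first state the algorithm and a one-sweep inequality. We then give the accelerated rates, followed by the lower bounds.

> **Algorithm 1** PSOR Algorithm
>
> **Parameters:** $x^0\in\operatorname{dom}g$ and $\omega_k\in(0,2)$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> &emsp;**for** $i=1,\dots,n$ **do**
>
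> &emsp;&emsp;$r_i:=\sum_{j<i}A_{ij}x_j^{k+1}+\sum_{j\ge i}A_{ij}x_j^k-b_i$;
>
> &emsp;&emsp;$x_i^{k+1}:=\arg\min_y\ g_i(y)+\langle r_i,y\rangle+\frac1{2\omega_k}\|y-x_i^k\|_{A_{ii}}^2$;
>
> &emsp;**end for**
>
> **end for**

Fix a minimizer $x^*$. Put $e^k=x^k-x^*$, $\Delta_k=F(x^k)-F(x^*)$ and $\varepsilon_k=1/\omega_k-1/2$.

**Remark 1.** We use three elementary facts.

(1) The optimality conditions of a sweep are

$$0\in\partial g(x^{k+1})+(\varepsilon_kD+H)(x^{k+1}-x^k)+Ax^k-b.\tag{5}$$

(2) Pairing (5) with $x^{k+1}-x^k$ shows that PSOR is a descent method:

$$F(x^{k+1})\le F(x^k)-\varepsilon_k\|x^{k+1}-x^k\|_D^2.\tag{6}$$

(3) The function $G(e)=g(x^*+e)-g(x^*)+\langle Ax^*-b,e\rangle$ is convex and nonnegative, with $G(0)=0$. Moreover,

$$\Delta_k=G(e^k)+\tfrac12\|e^k\|_A^2.\tag{7}$$

**Proposition 3.** *Let $P,Q$ satisfy (4) and suppose $\varepsilon_k\le c$. Write $e=e^k$, $e^+=e^{k+1}$ and $\beta=(c-\varepsilon_k)/(c+\varepsilon_k)$. Then*

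$$\begin{aligned}&G(e^+)-\beta G(e)+(c+\varepsilon_k)\big(\|e^+\|_D^2-\beta^2\|e\|_D^2\big)\\&\qquad\le\langle Pe^+,Qe^+\rangle-\beta\langle Pe,Qe\rangle+(1-\beta)\langle Pe^+,Qe\rangle.\end{aligned}\tag{8}$$

Our first theorem says that the nonsmooth terms do not degrade the linear bound.

**Theorem 1.** *Let $A\succ0$ and $\omega_k\equiv\omega\in(0,2)$. For all $g_i$, $b$, $x^0$ and $k\ge1$,*

$$\Delta_k\le18\,\rho(\omega)^{2k}\Delta_0.$$

**Corollary 1.** *Let $0<\mu<1$ and $\omega_b=2/\big(1+\sqrt{\mu(2-\mu)}\big)$.*

*(i) Under the assumptions of Proposition 2, PSOR with $\omega_k\equiv\omega_b$ satisfies*

$$\Delta_k\le18(\omega_b-1)^k\Delta_0\le18\exp(-2k\sqrt\mu)\,\Delta_0.$$

*(ii) For any fixed $\omega_0,\dots,\omega_{k-1}\in(0,2)$, the supremum of $\Delta_k/\Delta_0$ over these problems, of all dimensions, is at least $(\omega_b-1)^k$. Tridiagonal matrices satisfying both (a) and (b), with $g=0$, suffice.*

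**Remark 2.** Corollary 1 has the following consequences.

(1) With $\kappa=(2-\mu)/\mu$, we have $\omega_b-1=\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$. This is the factor in the conjugate gradient bound, now valid with arbitrary $g_i$. The standard factor for the accelerated proximal gradient method is $1-1/\sqrt\kappa$, at the same cost per iteration.

(2) For the five-point Laplacian on an $m\times m$ grid with Dirichlet conditions, projected SOR reaches relative accuracy $\delta$ in $O(m\log(18/\delta))$ sweeps. This holds for every obstacle, feasible starting point and fixed order of the nodes, with no nondegeneracy assumption.

(3) Young's asymptotic factor for the gap is $(\omega_b-1)^2$ per sweep. By part (ii), it cannot hold uniformly in the dimension. This is the familiar effect of nonnormality (Trefethen & Embree, 2005).

Next we drop strong convexity.

**Theorem 2.** *Let $A$ be $\gamma$-balanced and*

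$$\omega_k=\frac{2(2k+3)}{2k+3+6\gamma}.$$

*If $\|x^k-x^*\|_D\le R$ for all $k$, then*

$$\Delta_k\le\frac{84\,\gamma R^2}{(k+1)^2}\qquad(k\ge1).$$

By (6), one may take $R$ to be the radius of the initial level set about $x^*$. For $\gamma=\frac12$, the schedule is $\omega_k=1+k/(k+3)$ and needs no problem constants.

Balance is also necessary.

**Theorem 3.** *Fix $A$ and its block order.*

*(i) Suppose (3) holds, so that $A$ is $\gamma$-balanced for some $\gamma$. For each $\sigma>0$ there is a constant parameter $\omega\in(0,2)$ such that, whenever $g-\frac\sigma2\|\cdot\|_D^2$ is convex,*

$$\Delta_k\le18\big(1+\sqrt{\sigma/\gamma}\big)^{-2k}\Delta_0.$$

*(ii) Suppose (3) fails. There are $c_A>0$ and $x^0\in\ker A$ with $\|x^0\|_D=1$ such that the following holds. For every $\sigma>0$, with $g=\frac\sigma2\|\cdot\|_D^2$ and $b=0$, and for every sequence $\omega_k\in(0,2)$,*

$$\Delta_k\ge c_A\Delta_0\qquad\text{for all }k\le c_A/\sigma.$$

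In case (ii), the choice $\sigma=c_A/k$ gives $\Delta_k\ge c_A^2/(2k)$ with $R=1$. Hence the worst-case rate for a fixed matrix is either $O(1/k^2)$ or $\Omega(1/k)$. Since (ii) covers every sequence, it also covers adaptive rules for $\omega_k$.

**Corollary 2.** *Fix a graph on $\{1,\dots,n\}$. Consider all positive semidefinite matrices with positive diagonal whose off-diagonal entries vanish outside the graph, with scalar blocks. All of them are balanced if and only if the adjacency matrix of the graph is consistently ordered.*

Finally, we let the order vary. For $g=0$ and $b=0$, a *block update* is

$$x_i\leftarrow x_i-\omega A_{ii}^{-1}(Ax)_i,$$

with any index $i$ and any $\omega\in[0,2]$. This is the full range in which an update never increases $F$. In the next theorem, $x^t$ denotes the point after $t$ block updates.

**Theorem 4.** *Let $0<\mu<1/24$ and $T\in\mathbb N$. There is a three-block matrix $A$ with $D=I$ and all nonzero eigenvalues in $[\mu,3]$, and a point $x^0$ with $F(x^0)>0$, such that every sequence of block updates satisfies:*

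*(i) $F(x^t)\ge(1-24\mu)^{2t}F(x^0)$ for all $t\le T$;*

*(ii) if $A$ is replaced by the positive definite matrix $A+\mu I$, then $F(x^t)\ge F(x^0)/8$ for all $t\le\min\{T,(88\mu)^{-2/3}\}$.*

In both cases $\min F=0$, and conjugate gradients reduce $F$ by a constant factor in $O(\mu^{-1/2})$ iterations. Part (i) can be read as a statement about relaxed projections onto subspaces. These give square-root acceleration for two subspaces (Fält & Giselsson, 2017), and in general none for three.

All proofs are given in the supplementary material.

## 4. Applications

Consider the multi-term problem

$$\min_{w\in\mathbb R^d}\ \frac12\|w-y\|^2+\sum_{i=1}^n\varphi_i(C_iw),\tag{9}$$

where each $\varphi_i$ is finite and convex and each $C_i$ has full row rank. It is the proximal subproblem of both regression models considered by Shen et al. (2017). Let $C$ stack the $C_i$. The dual of (9) is (1) with $A=CC^T$, $b=Cy$ and $g_i=\varphi_i^*$, and Algorithm 1 becomes an over-relaxed Dykstra method. The primal solution is $w^*=y-C^Tx^*$. By (7), the points $w^k=y-C^Tx^k$ satisfy

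$$\|w^k-w^*\|^2=\|e^k\|_A^2\le2\Delta_k.\tag{10}$$

Balance depends only on the $C_i$ and their order. When it fails, Theorem 3 excludes an accelerated bound that is uniform over the penalties $\varphi_i$.

In that case one can still use copies. For any sum $\sum_i g_i(w)$ of $n\ge2$ convex $M$-Lipschitz terms, consider the proximal average model (Yu, 2013)

$$\sum_i g_i(x_i)+\frac\tau2\sum_i\|x_i-\bar x\|^2,\qquad \bar x=\frac1n\sum_i x_i.$$

Its quadratic part is $\frac\tau{2n}\sum_{i<j}\|x_i-x_j\|^2$, so it is $\frac12$-balanced by Proposition 2(c), and Theorem 2 applies. Since $Ms\le\frac\tau2s^2+\frac{M^2}{2\tau}$, the point $\bar x^k$ minimizes the original sum to accuracy $\Delta_k+nM^2/(2\tau)$.

### 4.1. Overlapping Group Lasso

Here $C_iw=w_{\mathcal G_i}$ for a group $\mathcal G_i$, and $\varphi_i=\nu_i\|\cdot\|$. An inner step projects $x_i+\omega_kw_{\mathcal G_i}$ onto the ball of radius $\nu_i$ and then refreshes $w=y-C^Tx$.

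**Proposition 4.** *For any order of the groups, $A$ is balanced if and only if each coordinate lies in at most two groups. In that case, the schedule $\omega_k=1+k/(k+3)$ gives*

$$\|w^k-w^*\|^2\le\frac{336\sum_i\nu_i^2}{(k+1)^2}\qquad(k\ge1).$$

The chain of groups in the experiments of Shen et al. (2017) satisfies this condition.

### 4.2. Graph-Guided Fused Lasso

Here the blocks are the $n$ edges of a connected graph on $d$ vertices, with $C_iw=w_u-w_v$ for the $i$-th edge $uv$. Let $\pi$ be the product of the transpositions $(u\,v)$ in sweep order. Let $\operatorname{cyc}(\pi)$ count its cycles, including fixed points.

**Proposition 5.** *The matrix $A$ is balanced if and only if*

$$d-n+\operatorname{cyc}(\pi)=2.$$

*Every order is balanced if the graph has at most one cycle. No order is balanced if $n>2d-2$.*

## 5. Conclusions

Over-relaxation alone gives Gauss-Seidel splitting the accelerated rates on problem (1) exactly when the matrix is balanced. In particular, square-root acceleration on the classes of Young and Kahan holds globally with arbitrary separable convex terms. For general three-block problems, no choice of order restores it.

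These results concern a quadratic coupling and relaxation parameters in $[0,2]$. We have not determined whether $R$ in Theorem 2 can be replaced by the initial distance, or whether the exponent $2/3$ in Theorem 4(ii) is sharp.

# Supplementary Material

## A. Proofs for Section 2

**Proof of Proposition 1.** Since $2\operatorname{Re}z^*Hz=z^*Az$, being $\gamma$-balanced means that

$$|z^*Hz|^2\le\gamma\,(z^*Az)(z^*Dz)\qquad(z\in\mathbb C^N).$$

If this holds, $z^*Hz$ vanishes on the complex kernel of $A$, and polarization gives (3).

Conversely, assume (3) and write $z=z_0+z_1$, with $z_0$ in the kernel and $z_1$ orthogonal to it. Then $z_0^*Hz_0=0$, so $|z^*Hz|\le2\|H\|\|z_1\|\|z\|$. Also $z^*Az\ge\lambda\|z_1\|^2$, where $\lambda$ is the smallest positive eigenvalue of $A$. Since $D\succ0$, a finite $\gamma$ exists. ∎

**Proof of Proposition 2.** Let $z^*Dz=1$. We must show $2|z^*Lz|\le1-\mu$.

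(a) Replacing each $z_j$ by $\exp(\mathrm i\theta\tau_j)z_j$ preserves $z^*Dz$ and multiplies $z^*Lz$ by $\exp(-\mathrm i\theta)$. We may therefore assume $z^*Lz=-|z^*Lz|$. Then $\mu\le z^*Az=1-2|z^*Lz|$.

(b) Let $a_j=|z_j|$. Then $2|z^*Lz|\le-2a^TLa=1-a^TAa\le1-\mu$.

(c) A positive semidefinite summand $M$ on blocks $i,j$ satisfies $2|z_i^*M_{ij}z_j|\le z_i^*M_{ii}z_i+z_j^*M_{jj}z_j$. The block diagonals of the summands add up to $(1-\mu)D$, and summing gives the claim. ∎

**Proof of Lemma 1.** Ando's theorem states that a square complex matrix $X$ satisfies $|z^*Xz|\le z^*z$ for all $z$ if and only if there is a Hermitian $Z$ with

$$\begin{pmatrix}I+Z&X\\X^*&I-Z\end{pmatrix}\succeq0.$$

Apply it to the real matrix $X=r^{-1}D^{-1/2}(cD-H)D^{-1/2}$. Averaging with the complex conjugate, we may take $Z$ real. Multiply on both sides by $\sqrt r\operatorname{diag}(D^{1/2},D^{1/2})$, and factor the result as $(Q\ \ P)^T(Q\ \ P)$. Comparing blocks gives (4). ∎

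## B. Proofs for Section 3

**Proof of Proposition 3.** By (5), some $u\in\partial G(e^+)$ satisfies

$$u+(\varepsilon_kD+H)e^+-(\varepsilon_kD-H^T)e=0.$$

Substituting $H=cD-Q^TP$ gives

$$u+(c+\varepsilon_k)D(e^++\beta e)=Q^TPe^++P^TQe.$$

Pair this with $e^+-\beta e$, a test vector familiar from the analysis of momentum methods (Lessard et al., 2016). Since $0\le\beta<1$ and $G(0)=0$, convexity gives

$$\langle u,e^+-\beta e\rangle\ge G(e^+)-G(\beta e)\ge G(e^+)-\beta G(e).$$

The remaining terms are exactly those of (8). ∎

**Proof of Theorem 1.** It suffices to prove the bound for every $\rho\in(0,1)$ with $\rho\ge\rho(\omega)$. Take $c,r$ from (2) and $P,Q$ from Lemma 1. Then $\beta=\rho^2$ and

$$2\rho(c+\varepsilon)\|e\|_D^2=\|Pe\|^2+\|Qe\|^2.$$

Define

$$w_k=Qe^k-\rho Pe^k,\qquad y_k=Pe^k-\rho Qe^k,\qquad d_k=Pe^{k+1}-\rho Qe^k,$$

and $V_k=2\rho G(e^k)+\|w_k\|^2$.

*Step 1: contraction of $V_k$.* With $e=e^k$ and $e^+=e^{k+1}$, expanding squares gives

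$$\begin{aligned}&\|w_{k+1}\|^2-\rho^2\|w_k\|^2+(1-\rho^2)\|d_k\|^2\\&\quad=\|Pe^+\|^2+\|Qe^+\|^2-\rho^4\big(\|Pe\|^2+\|Qe\|^2\big)\\&\qquad-2\rho\langle Pe^+,Qe^+\rangle+2\rho^3\langle Pe,Qe\rangle-2\rho(1-\rho^2)\langle Pe^+,Qe\rangle.\end{aligned}$$

Thus (8), multiplied by $2\rho$, reads

$$V_{k+1}+(1-\rho^2)\|d_k\|^2\le\rho^2V_k.\tag{11}$$

*Step 2: comparison with the gap.* We have $\frac12\|e\|_A^2=c\|e\|_D^2-\langle Pe,Qe\rangle$ and $c/(2r)=(1+\rho^2)/(4\rho)$. Hence (7) becomes

$$4\rho\Delta_k=4\rho G(e^k)+\|w_k\|^2+\|y_k\|^2.\tag{12}$$

Put $E=4\rho\Delta_0$. Then $V_0\le E$, and (11) yields

$$V_k\le\rho^{2k}E,\qquad(1-\rho^2)\sum_{j\ge0}\rho^{-2j-2}\|d_j\|^2\le E.\tag{13}$$

*Step 3: control of $y_k$.* Let $p_k=y_k+\rho w_k=(1-\rho^2)Pe^k$. Since $Pe^{k+1}=\rho^2Pe^k+\rho w_k+d_k$,

$$p_{k+1}=\rho^2p_k+(1-\rho^2)(\rho w_k+d_k).$$

Therefore

$$\rho^{-k}\|p_k\|\le\rho^k\|p_0\|+(1-\rho^2)\sum_{j<k}\rho^{k-1-j}\big(\rho^{-j}\|w_j\|+\rho^{-j-1}\|d_j\|\big).$$

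By (12), the first term is at most $2\rho^k\sqrt E$. By (13), the terms in $w_j$ contribute at most $2(1-\rho^k)\sqrt E$. By (13) and the Cauchy–Schwarz inequality, the terms in $d_j$ contribute at most $\sqrt E$.

Hence $\|p_k\|\le3\rho^k\sqrt E$ and $\|y_k\|\le4\rho^k\sqrt E$. Finally, (12) gives

$$4\rho\Delta_k\le2V_k+\|y_k\|^2\le18\rho^{2k}E.\qquad∎$$

This proof uses only (5), the convexity of $g$, the identity $H+H^T=A$ and $D\succ0$. It does not require $D$ to be the block diagonal of $A$.

**Proof of Corollary 1.** (i) By (2), the disc $\mathbb D(\frac12,\frac{1-\mu}2)$ corresponds to $\varepsilon_b=s/2$, where $s=\sqrt{\mu(2-\mu)}$. This is the parameter $\omega_b$. The corresponding $\rho$ satisfies

$$\rho^2=\frac{1-s}{1+s}=\omega_b-1\le\exp(-2s)\le\exp(-2\sqrt\mu).$$

Apply Proposition 2 and Theorem 1.

(ii) Let $S$ be the shift on $\ell^2(\mathbb Z)$, and put $H=\frac12I-\frac{1-\mu}2S$ and $A=H+H^T\succeq\mu I$. With $g=0$ and $b=0$, a sweep is the operator $(\varepsilon I+H)^{-1}(\varepsilon I-H^T)$. It is the Fourier multiplier $(\varepsilon-\bar h)/(\varepsilon+h)$, where $h$ runs over the boundary of the disc in part (i).

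Since this operator commutes with $A$, the $A$-norm of the product of $k$ sweeps is

$$\max_h\prod_{j<k}\left|\frac{\varepsilon_j-h}{\varepsilon_j+h}\right|=\max_{|\zeta|=\rho}\prod_{j<k}\left|\frac{\zeta-a_j}{1-a_j\zeta}\right|.$$

Here $\zeta=(\varepsilon_b-h)/(\varepsilon_b+h)$ and $a_j=(\varepsilon_b-\varepsilon_j)/(\varepsilon_b+\varepsilon_j)\in(-1,1)$. By Jensen's formula, the logarithm of the $j$-th factor has mean $\log\max\{\rho,|a_j|\}\ge\log\rho$ on $|\zeta|=\rho$. So the norm is at least $\rho^k$.

Real finitely supported vectors approach this norm. The finite sections of $A$ on $\{-m,\dots,m\}$ satisfy (a), (b) and $A\succeq\mu D$. Their sweep operators converge strongly to the operators above, by the uniformly convergent Neumann series for $(\varepsilon I+H)^{-1}$. Hence the supremum of $\Delta_k/\Delta_0$ is at least $\rho^{2k}$. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $c=r=\gamma$. The schedule has $\varepsilon_k=\gamma\eta_k$, where $\eta_k=3/(2k+3)\le1$, so $\beta=(1-\eta_k)/(1+\eta_k)$. Put

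$$m_k=\tfrac12\big(\|Qe^k\|^2+\|Pe^k\|^2\big),\qquad J_k=\tfrac12\big(\|Qe^k\|^2-\|Pe^k\|^2\big).$$

Then $m_k=\gamma\|e^k\|_D^2\le M:=\gamma R^2$. Since $A=(Q-P)^T(Q-P)$, we have $\Delta_k=G(e^k)+m_k-\langle Pe^k,Qe^k\rangle$. Writing $J_k=\frac12\langle(Q-P)e^k,(Q+P)e^k\rangle$ gives the second of the bounds

$$|J_k|\le m_k,\qquad J_k^2\le2\Delta_km_k.\tag{14}$$

Multiplying (8) by $1+\eta_k$ gives

$$(1+\eta_k)\Delta_{k+1}-(1-\eta_k)\Delta_k+\eta_k(1+\eta_k)m_{k+1}+\eta_k(1-\eta_k)m_k\le2\eta_k\langle Pe^{k+1},Qe^k\rangle.$$

Moreover, $2\langle Pe^{k+1},Qe^k\rangle\le(m_{k+1}-J_{k+1})+(m_k+J_k)$. Therefore

$$(1+\eta_k)\Delta_{k+1}-(1-\eta_k)\Delta_k+\eta_k(J_{k+1}-J_k)+\eta_k^2(m_{k+1}-m_k)\le0.\tag{15}$$

Define

$$a_k=k(k+1)(k+2),\qquad s_k=\tfrac32(k+1)(k+2),\qquad t_k=\frac{9(k+1)(k+2)}{2(2k+3)}.$$

Then $s_{-1}=t_{-1}=0$, $s_k-s_{k-1}=3(k+1)$, and $t_k$ is increasing. Multiplying (15) by $(k+1)(k+2)(2k+3)/2$ yields

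$$a_{k+1}\Delta_{k+1}-a_k\Delta_k+s_k(J_{k+1}-J_k)+t_k(m_{k+1}-m_k)\le0.$$

Summation by parts over $0\le k<K$ gives

$$a_K\Delta_K+s_{K-1}J_K+t_{K-1}m_K\le3\sum_{k<K}(k+1)J_k+t_{K-1}M.$$

By (14),

$$s_{K-1}J_K+t_{K-1}m_K\ge-\frac{s_{K-1}^2}{2t_{K-1}}\Delta_K=-\frac{K(K+1)(2K+1)}4\Delta_K\ge-\frac{a_K}2\Delta_K.$$

Also $t_{K-1}\le3K$ for $K\ge1$. Thus

$$\tfrac12a_K\Delta_K\le3\sum_{k<K}(k+1)J_k+3KM.$$

Assume inductively that $\Delta_k\le84M/(k+1)^2$ for $1\le k<K$. Then (14) gives $(k+1)J_k\le\sqrt{168}\,M\le13M$ for these $k$, and $J_0\le M$. Hence $\frac12a_K\Delta_K\le42KM$, that is,

$$\Delta_K\le\frac{84M}{(K+1)(K+2)}.$$

This closes the induction. ∎

**Proof of Theorem 3.** (i) Inclusion (5) is unchanged if we keep $D$ and replace $(g,A,H,\varepsilon)$ by

$$\Big(g-\tfrac\sigma2\|\cdot\|_D^2,\ \ A+\sigma D,\ \ H+\tfrac\sigma2D,\ \ \varepsilon+\tfrac\sigma2\Big).$$

The objective is also unchanged. The new field of values lies in $\mathbb D(\gamma+\sigma/2,\gamma)$. Choose $\varepsilon>0$ with $\varepsilon+\sigma/2=\sqrt{\gamma\sigma+\sigma^2/4}$. By (2), the proof of Theorem 1 applies with

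$$\rho=\frac{\gamma}{\gamma+\sigma/2+\sqrt{\gamma\sigma+\sigma^2/4}}\le\frac1{1+\sqrt{\sigma/\gamma}}.$$

(ii) Choose $x^0,z'\in\ker A$ of unit $D$-norm with $\delta=\langle z',Hx^0\rangle>0$. Put $\ell(x)=\langle z',Hx\rangle$, and choose $C\ge1$ with $|\ell(x)|\le C\|x\|_D$ for all $x$. Then $\delta\le C$. We show that $\ell$ is almost conserved.

Let $v^j=x^{j+1}-x^j$. Since $F(x^0)=\sigma/2$ and $F\ge\frac\sigma2\|\cdot\|_D^2$, inequality (6) gives

$$\|x^j\|_D\le1,\qquad\sum_j\varepsilon_j\|v^j\|_D^2\le\sigma/2.$$

Pairing (5) with $z'$ and using $Az'=0$ gives

$$\ell(v^j)=-\varepsilon_j\langle z',Dv^j\rangle-\sigma\langle z',Dx^{j+1}\rangle.$$

Use this identity when $\varepsilon_j\le1$, and $|\ell(v^j)|\le C\|v^j\|_D$ when $\varepsilon_j>1$. In both cases,

$$|\ell(v^j)|\le C\sqrt{\varepsilon_j}\,\|v^j\|_D+\sigma.$$

By the Cauchy–Schwarz inequality, $|\ell(x^k)-\delta|\le C\sqrt{k\sigma}+k\sigma$.

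Set $c_A=\delta^2/(16C^2)$. For $k\sigma\le c_A$, each term on the right is at most $\delta/4$. Hence $\|x^k\|_D\ge\delta/(2C)$ and $\Delta_k\ge\|x^k\|_D^2\Delta_0\ge c_A\Delta_0$. ∎

**Proof of Corollary 2.** Sufficiency is Proposition 2(a). Suppose the graph is not consistently ordered. Then some simple cycle $i_0,\dots,i_{m-1},i_m=i_0$ has unequal numbers of ascents and descents, since otherwise $\tau$ could be defined along a spanning forest.

Give the vertices of this cycle the diagonal entry $2\cos(\pi/m)>0$. Give its last edge the entry $+1$ and its other edges the entry $-1$. Let all other diagonal entries be 1 and all other off-diagonal entries be 0. The eigenvalues on the cycle are

$$2\cos(\pi/m)-2\cos\big((2l+1)\pi/m\big)\ge0,\qquad 0\le l<m.$$

The vector with $z_{i_j}=\exp(\mathrm i\pi j/m)$ for $0\le j<m$, and zero elsewhere, lies in the complex kernel.

Every edge of the cycle satisfies $A_{i_ji_{j+1}}\bar z_{i_j}z_{i_{j+1}}=-\exp(\mathrm i\pi/m)$. Therefore $\operatorname{Im}z^*Hz$ is $\sin(\pi/m)$ times the difference between the numbers of ascents and descents. This is nonzero, so (3) fails. ∎

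**Proof of Theorem 4.** The construction is a finite truncation of a representation behind Haagerup's (1979) positive definite function $q^{\text{word length}}$.

*Construction.* Let $q=1-24\mu$. Take the ball of radius $T$ around a vertex $o$ in the 3-regular tree. Color its edges with three colors so that edges sharing a vertex have different colors. Let $\delta_v$ be the unit vector of vertex $v$. Assign to color $i$ the following unit vectors:

- $(\delta_u-\delta_v)/\sqrt2$, for each edge $uv$ of color $i$ not containing $o$;
- $\sqrt{(1-q)/2}\,\delta_o-\sqrt{(1+q)/2}\,\delta_v$, for the edge $ov$ of color $i$;
- $\delta_v$, for each leaf $v$ whose edge does not have color $i$.

These vectors have disjoint supports, so they form the orthonormal columns of a matrix $B_i$. Put $B=(B_1\ B_2\ B_3)$, $A=B^TB$ and $\Pi_i=B_iB_i^T$. Then $D=I$ and $BB^T=\sum_i\Pi_i\preceq3I$.

*The spectrum.* Given a vector $r$ on the vertices, put $f(o)=\sqrt{(1-q)/(1+q)}\,r_o$ and $f(v)=r_v$ for $v\ne o$. Extend $f$ by zero to the infinite tree. Comparing terms edge by edge gives

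$$\|B^Tr\|^2\ge\tfrac12\sum_{uv}\big(f(u)-f(v)\big)^2.$$

If $u$ is the parent of $v$, then $2|f(u)f(v)|\le f(u)^2/\sqrt2+\sqrt2f(v)^2$. Each vertex receives total weight at most $2\sqrt2$ in these bounds. So the sum above is at least $(3-2\sqrt2)\|f\|^2\ge\|f\|^2/6$.

Since $\|f\|^2\ge\frac{1-q}2\|r\|^2$, we obtain $BB^T\succeq\mu I$. Thus the nonzero eigenvalues of $A$ lie in $[\mu,3]$. Moreover, there is $x^0$ with $Bx^0=\delta_o$ and $\|x^0\|^2\le1/\mu$.

*Part (i).* A block update multiplies $r=Bx$ by

$$I-\omega\Pi_i=(1-\tfrac\omega2)I+\tfrac\omega2U_i,\qquad U_i=I-2\Pi_i.$$

We have $U_i^2=I$ and $U_i\delta_o=q\delta_o+\sqrt{1-q^2}\,\delta_v$, where $ov$ has color $i$. On every other edge of color $i$, the map $U_i$ exchanges the two endpoints.

Consider a word $i_1,\dots,i_l$ with $l\le T$ and no two consecutive letters equal. We claim that $U_{i_l}\cdots U_{i_1}\delta_o-q^l\delta_o$ is supported on vertices of depth between 1 and $l$ whose parent edge has color $i_l$. This follows by induction. A reflection of a different color moves each such vertex to one of its children, and it acts on $\delta_o$ as stated above.

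A product $M$ of at most $t\le T$ factors $I-\omega\Pi_i$ is a convex combination of words in the $U_i$. After cancelling squares, each is a word of the above kind with length at most $t$. Therefore

$$\langle\delta_o,M\delta_o\rangle\ge q^t.\tag{16}$$

Since $F(x)=\frac12\|Bx\|^2$ and $F(x^0)=\frac12$, this proves (i).

*Part (ii).* Now $F(x)=\frac12\|Bx\|^2+\frac\mu2\|x\|^2$ and $F(x^0)\le1$. Updates do not increase $F$, so $\|x^s\|\le\sqrt{2/\mu}$ for all $s$.

Suppose update $s$ uses block $i_s$ and parameter $\omega_s$. Put $\omega_s'=\omega_s/(1+\mu)$ and $M_s=I-\omega_s'\Pi_{i_s}$. Then $r^s=Bx^s$ satisfies

$$r^{s+1}=M_sr^s-\mu\omega_s'B_{i_s}x^s_{i_s}.$$

With $\phi_s=M_{s+1}\cdots M_{t-1}\delta_o$, inequality (16) gives

$$\langle\delta_o,r^t\rangle\ge q^t-2\mu\sum_{s<t}\|\Pi_{i_s}\phi_s\|\,\|x^s\|.$$

We have $\|\phi_s\|\le1$, while (16) gives $\|(I-\Pi_{i_s})\phi_s\|\ge q^t$. Hence $\|\Pi_{i_s}\phi_s\|^2\le1-q^{2t}\le48\mu t$, and

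$$\langle\delta_o,r^t\rangle\ge1-24\mu t-2\sqrt{96}\,\mu t^{3/2}\ge1-44\mu t^{3/2}.$$

For $t\le(88\mu)^{-2/3}$, the right side is at least $\frac12$. Thus $F(x^t)\ge\frac18\ge F(x^0)/8$. ∎

## C. Proofs for Section 4

**Proof of Proposition 4.** Here $D=I$ and

$$\langle x,Ax\rangle=\sum_{j=1}^d\Big(\sum_{i:\,j\in\mathcal G_i}x_{i,j}\Big)^2.$$

If each coordinate lies in at most two groups, Proposition 2(c) applies with $\mu=0$. All iterates satisfy $\|x_i^k\|\le\nu_i$, so we may take $R^2=4\sum_i\nu_i^2$. Theorem 2 and (10) give the stated bound.

If a coordinate lies in three groups, take $z=(1,-1,0)$ and $z'=(0,1,-1)$ on its three copies, listed in sweep order, and zero elsewhere. Both vectors lie in $\ker A$, and $\langle z',Hz\rangle=-\frac12+1\ne0$. ∎

**Proof of Proposition 5.** Run one sweep with $\omega=2$ and $g=0$, starting from $x=0$. The update of edge $uv$ exchanges the entries $w_u$ and $w_v$ of $w=y-C^Tx$. By (5), the sweep ends at $x=H^{-1}Cy$. Thus $I-C^TH^{-1}C$ is the permutation matrix of $\pi$, and its fixed space has dimension $\operatorname{cyc}(\pi)$.

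A vector $y$ is fixed exactly when $z=H^{-1}Cy$ lies in $\ker C^T=\ker A$. On the fixed space, the map $y\mapsto z$ has the constant vectors as its kernel. Since $\operatorname{ran}C=(\ker A)^\perp$, its range is

$$\mathcal Z=\{z\in\ker A:\ Hz\perp\ker A\}.$$

Hence $\dim\mathcal Z=\operatorname{cyc}(\pi)-1$. Condition (3) says that $\mathcal Z=\ker A$, and $\dim\ker A=n-d+1$. This gives the criterion.

If the graph has at most one cycle, then $\dim\ker A\le1$. Condition (3) then holds because $\langle z,Hz\rangle=\frac12\|z\|_A^2=0$ on the kernel. Finally, $\operatorname{cyc}(\pi)\le d$, so the criterion forces $n\le2d-2$. ∎
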